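# Sharp Limits on Reformulated Perfect Information Bounds for Controlled Random Walks and Overloaded Multiclass Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown and Haugh improve a Bellman feasible lower bound on a discounted dynamic program by reformulating its transitions, correcting with likelihood ratios, and solving the result with perfect information. We study how much the best reformulation can gain when the inner problems have at most $K$ states per period, measuring the gain in periods of Bellman slack. Consider a random walk on $\mathbb Z^n$ with bounded steps, discount factor $\alpha$, and finitely many actions that affect the step distribution in every direction and the mean step in $k$ dimensions. We show that the best gain has order $\min\{K^{2/(n+k)},1/(1-\alpha)\}$. For strong formulations, whose nonzero likelihood ratios do not vary with state or action, the exponent is $1/n$, even with the best coupling. For an overloaded $I$-class queue with unlimited buffers and service rates that are not all equal, the two exponents are $1/(I-\frac12)$ and $1/I$. In this queue, with quadratic costs and the myopic penalty, order $(1-\alpha)^{-(I-1/2)}$ states per period are necessary and sufficient to certify a fixed fraction of the optimal cost.

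**Keywords:** information relaxations, change of measure, complexity lower bounds, multiclass queues.

## 1. Introduction

A heuristic policy for a large dynamic program (DP) can be certified by a lower bound on the optimal cost. The information relaxations of Brown, Smith, and Sun (2010) produce such bounds by revealing future uncertainty, penalizing its use, and averaging the values of the resulting inner problems. When actions move the state, however, even a deterministic inner problem can be very large.

Brown and Haugh (2017) (hereafter, BH) reduce the inner problems by simulating different transitions and correcting with likelihood ratios. Their weak formulations keep one state per period, their strong formulations keep the original effect of actions, and their quasi-strong formulations lie in between. Each does at least as well as the Bellman feasible function from which the penalty is built. In their multiclass queue, the best reformulation cuts the gap of a Lagrangian bound from 7.58% to 0.37% at discount factor 0.9, but only from 1.42% to 1.17% at 0.999. BH propose optimizing the reformulation as a research direction. (All figures and statement numbers from BH refer to their version of March 24, 2015.)

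In this paper, we determine what this optimization can achieve with perfect information, up to constant factors, in two families of models. We summarize a reformulation by its *effective horizon*, the number of periods of Bellman slack that its bound collects. With at most $K$ states per period, the best effective horizon has order $\min\{K^{1/D},1/(1-\alpha)\}$, with $D$ as follows.

| Model | All reformulations | Strong formulations |
|---|---|---|
| Bounded-step walk on $\mathbb Z^n$; finitely many actions affect every direction, and the mean in $k$ dimensions | $(n+k)/2$ | $n$ |
| Overloaded $I$-class queue, unlimited buffers, service rates not all equal | $I-\frac12$ | $I$ |
| The same queue with equal service rates | $I-1$ | $I-1$ |

Thus, to reach horizon $T$ in such a walk, each dimension in which actions change the mean multiplies the number of states by $T$. Each remaining dimension multiplies it by $\sqrt T$ if likelihood ratios are used well, and by $T$ in a strong formulation. In the queue, the entire freedom to reformulate saves at most half a dimension over strong formulations.

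The main work is to rule out every reformulation, including those that depend on the simulated history and use unbounded likelihood ratios. We show that in *every* scenario with few states, at least half of a suitable family of action sequences are absorbed or fail a martingale test of the true dynamics. Paths that fail the test have small expected likelihood ratio, and a decision maker with hindsight can select them.

Our constants depend on the step distributions and are not optimized. For imperfect information we prove only a weaker limit. For finite buffers our results are sharp when the buffers are large, so they do not give numerical limits for the nine-place buffers in BH.

### 1.1. Literature Review and Outline

Information relaxation duality grew out of work on American options by Rogers (2002) and Haugh and Kogan (2004); Brown and Smith (2022) survey the subject. Weak formulations are due to Rogers (2007). Changes of measure are also used for games by Haugh and Wang (2014) and for partially observed problems by Haugh and Ruiz Lacedelli (2020).

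Existing analyses mostly guarantee the quality of a given relaxation. Examples include Desai, Farias, and Moallemi (2013), Ye, Zhu, and Zhou (2018), Balseiro and Brown (2019), and Proposition 3.3 of BH, which is the closest result to ours. Chen et al. (2020) and Soheili, Nadarajah, and Yang (2026) study how to improve the penalty. We know of no earlier limit that applies to all reformulations of a given size.

Kearns, Mansour, and Ng (2002) and Heinz et al. (2006) prove worst-case lower bounds for approximating the optimal cost at one state. Belomestny (2026) determines the simulation complexity of this task over a class of Lipschitz models, up to constant factors in the exponent. Those results rest on specially constructed instances. Ours concern one family of methods, but they give the exact exponent for each fixed model in the table.

Several of our tools are borrowed. The optimal reformulation combines local approximation, as in Heinz et al. (2006), with the zero-variance change of measure (e.g., Asmussen and Glynn 2007). Lemma A.3 is a discrete relative of the occupation estimates of Krylov (1980). Its proof uses the maximal correlation functional (e.g., Ekeland, Galichon, and Henry 2012) and the pairwise exchange argument of optimal transport (Villani 2009).

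Section 2 formulates the problem. Section 3 treats controlled random walks, Section 4 treats the queue, and Section 5 concludes. Proofs are in Appendix A.

## 2. Problem Formulation

### 2.1. The Primal Dynamic Program

The DP has states $x\in X\subseteq\mathbb Z^n$, finite action sets $U(x)$, transition probabilities $P_u(x,y)$, costs $c(x,u)$, discount factor $\alpha\in(0,1)$, and initial state $x_0$. Steps are uniformly bounded. Costs and approximate value functions grow at most polynomially. We write $V$ for the optimal cost and $P_uf(x)=\sum_yP_u(x,y)f(y)$.

The *slack* of an approximate value function $\bar V$ is
$$r(x,u):=c(x,u)+\alpha P_u\bar V(x)-\bar V(x).$$
By telescoping,
$$V(x_0)-\bar V(x_0)=\inf_\pi\,\mathbb E^\pi\sum_{t\ge0}\alpha^tr(x_t,u_t),\tag{1}$$
where the infimum is over nonanticipative policies. Throughout, $\bar V$ is *Bellman feasible*, meaning $r\ge0$. We let $\epsilon_t$ and $R_t$ be the smallest and largest values of $r(x,u)$ over the state-action pairs that can occur at time $t$.

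### 2.2. Reformulations and Perfect Information Bounds

A *reformulation* consists of a filtration $(\mathcal F_t)$ and, for each $(t,x,u)$, an $\mathcal F_{t+1}$-measurable next state $s_t(x,u)$ and weight $\varphi_t(x,u)\ge0$ such that
$$\mathbb E\big[\varphi_t(x,u)\mathbf 1\{s_t(x,u)=y\}\mid\mathcal F_t\big]\le P_u(x,y)\quad\text{for all }y.\tag{2}$$
A zero weight represents absorption. The next state is then irrelevant, so we may assume that $s_t(x,u)$ always lies in the support of $P_u(x,\cdot)$. A realization of all these variables is a *scenario*.

The reformulations of BH satisfy (2) with $\varphi_t$ equal to the likelihood ratio, whether or not absolute continuity holds. Definition (2) also allows history dependence and any coupling across states and actions.

We call a reformulation *strong* if $\varphi_t(x,u)\in\{0,\theta_t\}$ for a random variable $\theta_t$ that does not depend on $(x,u)$. This covers the strong formulations of BH, with any coupling and with any pruning of states.

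In a given scenario, a feasible action sequence $\mathbf u$ generates states $x_{t+1}=s_t(x_t,u_t)$ and weights $\Phi_t=\prod_{i<t}\varphi_i(x_i,u_i)$. The perfect information bound is
$$\underline V:=\bar V(x_0)+\mathbb EW,\qquad W:=\inf_{\mathbf u}\sum_{t\ge0}\alpha^t\Phi_t\,r(x_t,u_t).\tag{3}$$
This is equation (11) of BH. Under a nonanticipative policy, (2) implies that the expected weight of each path is at most its true probability. Hence (1) gives $\bar V(x_0)\le\underline V\le V(x_0)$.

### 2.3. Width and Effective Horizon

Let $S_t$ be the set of states that some action sequence reaches at time $t$ with positive weight. A reformulation has *width at most $K$* if, almost surely, $|S_t|\le K$ for all $t$. Weak formulations have width one.

The *effective horizon* is $H:=\mathbb E\inf_{\mathbf u}\sum_t\alpha^t\Phi_t$. If $\epsilon\le r\le R$, then
$$\epsilon H\le\underline V-\bar V(x_0)\le RH.\tag{4}$$
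Proposition 3.3(ii) of BH guarantees an improvement of $\epsilon/(1-\alpha\delta)$, where $\delta$ is the smallest likelihood ratio. Taking $r$ constant shows that $H$ is the best possible coefficient of $\epsilon$ in such a guarantee.

## 3. Limits for Controlled Random Walks

In this section $X=\mathbb Z^n$, the action set $U$ is the same in every state, and $P_u(x,y)=p_u(y-x)$. Let $d_u$ be the mean of $p_u$, let $A$ be the span of the differences $d_u-d_v$, and let $k=\dim A$. The letter $C$ denotes constants that depend only on $\{p_u\}$ and may change from line to line.

### 3.1. Main Result

**Assumption 3.1.** For every nonzero $e\in\mathbb R^n$, the distribution of $e\cdot(x_{t+1}-x_t)$ is not the same under all actions.

**Proposition 3.1. (Sharp Exponents)** *Suppose Assumption 3.1 holds. Consider either the class of all reformulations, with $D=(n+k)/2$, or the class of strong formulations, with $D=n$. There is a constant $C$ such that the following hold for every $K\ge1$, every $\alpha$, and every Bellman feasible $\bar V$, with $L=K^{1/D}$.*

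*(i) Every reformulation in the class with width at most $K$ satisfies*
$$\underline V-\bar V(x_0)\le C\sum_{t\ge0}\alpha^te^{-t/(CL)}R_t.\tag{5}$$

*(ii) Some reformulation in the class with width at most $K$ satisfies*
$$\underline V-\bar V(x_0)\ge\frac12\sum_{0\le t\le L/C}\alpha^t\epsilon_t.\tag{6}$$

*In particular, the supremum $H^*$ of the effective horizons of these reformulations satisfies*
$$C^{-1}\min\Big\{L,\frac1{1-\alpha}\Big\}\le H^*\le C\min\Big\{L,\frac1{1-\alpha}\Big\}.\tag{7}$$

Part (i) says that limited width acts as a second discount factor, $e^{-1/(CL)}$, on the slack. If $K$ is fixed and the slack is uniformly bounded, the improvement stays bounded as $\alpha\to1$, although the gap (1) may grow like $1/(1-\alpha)$. No choice of absorption time, reference transitions, or coupling avoids this. The result limits only the improvement over $\bar V$: a penalty that is already accurate can still give a good bound at small width.

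### 3.2. A Reformulation That Attains the Limit

Among strong formulations, truncating the horizon attains (6). To do better, we use likelihood ratios to confine the inner problem to typical states. Given finite sets $G_0,\dots,G_T$ with $x_0\in G_0$, put $J_{T+1}=0$ and
$$J_t(x)=\mathbf 1\{x\in G_t\}\min_{u\in U(x)}\{r(x,u)+\alpha P_uJ_{t+1}(x)\}.\tag{8}$$
Then $J_0(x_0)$ is the value of (1) when slack is collected only through time $T$ and only before the first exit from these sets.

**Proposition 3.2. (Lookahead as a Reformulation)** *For any DP of Section 2.1, there is a reformulation with $S_t\subseteq G_t$ for $t\le T$, with $S_{T+1}=\emptyset$, and with $W=J_0(x_0)$ in every scenario.*

This reformulation is Markov and is covered by Proposition 2.3 of BH. For a walk, the component of the state orthogonal to $A$ has the same drift under every policy. Sets with extent of order $T$ along $A$ and $\sqrt T$ across $A$ therefore contain most paths, and they have $O(T^{(n+k)/2})$ points. By Proposition 3.1(i), no randomized choice of states improves on the effective horizon of this deterministic lookahead by more than a constant factor.

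### 3.3. A Simple Example: Volatility Control

Let $n=1$. One action takes a fair step of $\pm1$ and the other a fair step of $\pm2$, so $k=0$. Under any coupling, a decision maker who sees both steps can take the larger one and travel at linear speed. The best strong formulation of width $K$ collects order $K$ periods of slack.

The weights of Proposition 3.2 grow toward the edge of the retained interval and cancel the benefit of traveling there. That reformulation collects order $K^2$ periods when $1/(1-\alpha)\ge K^2$, and this is optimal. Appendix B.3 of BH gives a two-period example in which a change of measure beats one strong formulation. Here it beats every strong formulation of the same width, by an unbounded factor.

### 3.4. Random Width and Imperfect Information

One might try to evade (5) by generating large inner problems rarely and weighting them heavily. The saving is lost to variance.

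**Corollary 3.1.** *Under Assumption 3.1, suppose that $\mathbb E\sup_t|S_t|\le\bar K$ and $0<\mathbb EW^2\le v(\mathbb EW)^2<\infty$. Then (5) holds with $K=4v\bar K$ and its right side doubled.*

For imperfect information, we can still account for the $k$ drift dimensions.

**Proposition 3.3. (Imperfect Information)** *Let $k\ge1$; Assumption 3.1 is not needed. Let $S_t'\supseteq S_t$ be $\mathcal F_t$-measurable sets with $|S_t'|\le K$. Consider a relaxation in which the decision maker observes the states as they occur and knows all the sets $S_t'$ in advance. Its bound*
$$\bar V(x_0)+\inf_\pi\mathbb E\sum_t\alpha^t\Phi_t\,r(x_t,u_t),$$
*with the infimum over the policies of the relaxation, satisfies (5) with $L=K^{1/k}$.*

Here $S_t'$ is the state space of the stochastic inner problem in period $t$. The relaxation in Section 4.5 of BH has this information structure.

## 4. Application to the Multiclass Queue

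### 4.1. The Model

We use the uniformized queue of BH, with $I\ge2$ classes and positive rates satisfying $\sum_i(\lambda_i+\nu_i)=1$. The state $x$ lists the queue lengths, and the system starts empty. The server must choose a nonempty class $u$ if there is one. At most one event occurs in each period: a class $i$ arrival with probability $\lambda_i$, or a class $u$ departure with probability $\nu_u$.

Class $i$ has buffer size $B_i\le\infty$, and $B=\min_iB_i$. As in the examples of BH, the queue is overloaded:
$$\rho:=\sum_i\lambda_i/\nu_i>1.$$
Constants in this section depend on the rates, and in Section 4.3 also on the cost coefficients.

### 4.2. Exponents for the Queue

The mean change in the workload $Z(x)=\sum_ix_i/\nu_i$ does not depend on which class is served. Its variance does, unless the service rates are equal. This is the source of the half dimension.

**Proposition 4.1. (Multiclass Queue)** *Let $\rho>1$, and in parts (i)–(iii) let the buffers be unlimited.*

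*(i) If the $\nu_i$ are not all equal, the conclusions of Proposition 3.1 hold with $D=I-\frac12$ for all reformulations and $D=I$ for strong formulations.*

*(ii) If the $\nu_i$ are all equal, they hold with $D=I-1$ for both classes.*

*(iii) For any service rates, the conclusion of Proposition 3.3 holds with $k=I-1$.*

*(iv) With finite buffers, the bounds (5) and (6) asserted above hold with $e^{-\min\{t,B\}/(CL)}$ in place of $e^{-t/(CL)}$ and $\min\{L/C,B\}$ in place of $L/C$. Thus (7) holds whenever $B\ge CL\log(e/(1-\alpha))$.*

The quasi-strong formulations of BH fall well short of these rates. They never allow a departure from some class $j$. A policy that serves class $j$ from its first arrival onward loses a fraction $\nu_j$ of its expected weight in each period. Hence $H\le1/\lambda_j+1/\nu_j$, however many other classes are modeled exactly.

### 4.3. Quadratic Costs

Now let $c(x)=\sum_i(c_{1i}x_i+c_{2i}x_i^2)$, with $c_{1i}\ge0$ and $c_{2i}>0$. BH use two kinds of Bellman feasible approximation. The *myopic* one is $\bar V=c$. A *Lagrangian* one splits the classes into $N$ groups and sets
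$$\bar V(x)=\frac{(N-1)\ell}{1-\alpha}+\sum_{g=1}^N\hat V_g(x_g).$$
Here $\hat V_g$ is the optimal cost of group $g$ with its own server. That server may idle and earn $\ell\ge0$, or serve any class in the group; serving an empty class has no effect. We allow any grouping and any $\ell$ with $\bar V(0)\ge0$. This includes $\ell=0$, and therefore any multiplier that is best for the empty state.

**Corollary 4.1.** *Suppose that $\rho>1$, the buffers are unlimited, the $\nu_i$ are not all equal, and $\alpha\ge\frac12$. Let $\bar V$ be myopic or Lagrangian as above.*

*(i) Every perfect information bound of width at most $K$ satisfies*
$$\frac{\underline V-\bar V(0)}{V(0)}\le C(1-\alpha)K^{1/(I-1/2)}.$$
*For strong formulations this holds with exponent $1/I$.*

*(ii) For each $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $\alpha$, such that some reformulation of width at most $C_\varepsilon(1-\alpha)^{-(I-1/2)}$ has $\underline V\ge(1-\varepsilon)V(0)$.*

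The myopic approximation has $\bar V(0)=0$. With that penalty, the least width that certifies a fixed fraction in $(0,1)$ of the optimal cost therefore has order exactly $(1-\alpha)^{-(I-1/2)}$. Strong formulations need at least order $(1-\alpha)^{-I}$. The same lower bounds on width apply to raising a Lagrangian bound by a fixed fraction of $V(0)$.

## 5. Conclusion

We have found the exact exponent relating inner problem size to effective horizon under perfect information, for walks satisfying Assumption 3.1 and for overloaded queues with large buffers. Likelihood ratios save a square root in each dimension where actions leave the mean unchanged, and they do not reduce the exponent in the others.

Two questions remain open. For the imperfect information relaxations of Proposition 3.3, our results place the exponent of the queue with unequal rates only between $I-1$ and $I-\frac12$. The obstacle is that our proof of the last half dimension selects among realized paths, which requires seeing them. We also have not treated stable or critically loaded queues, where the boundary matters and the rates may differ.

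## A. Proofs

Sections A.1–A.3 concern a controlled random walk over a block of $h$ periods. We allow $\mathcal F_0$ to be nontrivial and write $\mathbb E_0=\mathbb E[\,\cdot\mid\mathcal F_0]$, so that the estimates can be restarted in later blocks.

Let $\bar d=|U|^{-1}\sum_ud_u$, and let $\Delta_{t+1}=x_{t+1}-x_t-\bar d$ be the centered step. Fix $b\ge1$ with $|\Delta|\le b$ for all possible steps. We write $\mathbb P_u$ and $\mathbb E_u$ for the true law of $\Delta$ under action $u$. Under Assumption 3.1, continuity and compactness of the unit sphere give $\kappa>0$ such that
$$\max_{u,v}\int_{\mathbb R}\big|\mathbb P_u(e\cdot\Delta>a)-\mathbb P_v(e\cdot\Delta>a)\big|\,da\ge\kappa|e|\quad\text{for all }e\in\mathbb R^n.\tag{9}$$

### A.1. A Weighted Tail Bound and Steering

**Lemma A.1.** *Let $\Phi_t\ge0$ and $\zeta_t$ be adapted to a filtration $(\mathcal F_t')$, with $\mathcal F_0'=\mathcal F_0$ and $\Phi_0=1$. Suppose that*
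$$\mathbb E[\Phi_{t+1}\mathbf 1\{\zeta_{t+1}>a\}\mid\mathcal F_t']\le\Phi_tF_t(a)\quad\text{for all }a\in\mathbb R,$$
*where $F_t$ is the tail function of an $\mathcal F_t'$-measurable distribution on $[-b',b']$ with mean at most $\bar\zeta$. Then $\mathbb E_0\Phi_t\le1$, and for $a>0$,*
$$\mathbb E_0\Big[\Phi_h\mathbf 1\Big\{\sum_{t=1}^h\zeta_t>\bar\zeta h+a\Big\}\Big]\le e^{-a^2/(2b'^2h)}.$$

*Proof.* A threshold below $-b'$ shows that $\Phi$ is a supermartingale. For $\eta>0$, integrate the hypothesis against $\eta e^{\eta a}da$ and apply Hoeffding's lemma to obtain
$$\mathbb E[\Phi_{t+1}e^{\eta\zeta_{t+1}}\mid\mathcal F_t']\le\Phi_te^{\eta\bar\zeta+\eta^2b'^2/2}.$$
Iterate, and apply Markov's inequality with $\eta=a/(b'^2h)$. ∎

Suppose actions are drawn from a randomized Markov policy $\pi_t(u\mid x)$, using coin flips independent of the scenario. Let $\mathcal F_t'$ be generated by $\mathcal F_t$ and the flips before period $t$. By (2),
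$$\mathbb E[\Phi_{t+1}\mathbf 1\{u_t=u,x_{t+1}=y\}\mid\mathcal F_t']\le\Phi_t\,\pi_t(u\mid x_t)P_u(x_t,y).\tag{10}$$
Lemma A.1 therefore applies to any bounded $\mathcal F_t'$-measurable function of $(u_t,x_{t+1})$, with its mean computed under the true dynamics.

Next fix a subspace $A'$ of dimension $j\ge1$ and a constant $\gamma>0$, and put $\omega=b^2/(2\gamma)$. Let the set $\Xi$ of *targets* consist of the points of norm at most $\gamma h/4$ in a cubic grid in $A'$ that has spacing $3\omega$ and contains $0$. Then $|\Xi|\ge h^j/C$.

A pair $(t,x)$ is *near* $\xi\in\Xi$ if the orthogonal projection of $x-x_0-t\bar d$ on $A'$ is within distance $\omega$ of $\xi$. Let $n_\xi$ count the pairs near $\xi$ with $t<h$ and $x\in S_t$. No pair is near two targets, so width at most $K$ implies
$$\sum_{\xi\in\Xi}n_\xi\le Kh.\tag{11}$$

Along a path, let $a_t$ be the projection of $x_t-x_0-t\bar d$ on $A'$. Let $e_t=(a_t-\xi)/|a_t-\xi|$, or a fixed unit vector of $A'$ if $a_t=\xi$. We call the path *steered* if
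$$\sum_{t<h}e_t\cdot\Delta_{t+1}\le-\tfrac74\gamma h.$$

**Lemma A.2.** *A steered path is near $\xi$ in at least $\gamma h/(4b)$ of the periods $t<h$.*

*Proof.* If $|a_t-\xi|>\omega$, concavity of the square root gives
$$|a_{t+1}-\xi|-|a_t-\xi|\le e_t\cdot\Delta_{t+1}+\frac{b^2}{2\omega}=e_t\cdot\Delta_{t+1}+\gamma.$$
In a period near $\xi$, the left side is at most $b\le e_t\cdot\Delta_{t+1}+2b$. If there are $q$ such periods, summing gives
$$0\le|a_h-\xi|\le\tfrac14\gamma h-\tfrac74\gamma h+\gamma h+2bq.$$
Hence $q\ge\gamma h/(4b)$. ∎

When $k\ge1$, take $A'=A$. The vectors $d_u-\bar d$ span $A$ and sum to zero. We can therefore choose $\gamma$ so that $\min_ue\cdot(d_u-\bar d)\le-4\gamma$ for all unit $e\in A$.

Define the policy $\pi^\xi$ as follows. With probability $\frac12$ it takes a uniformly random action, and otherwise it takes an action minimizing $e_t\cdot d_u$. Every action has probability at least $\beta:=1/(2|U|)$, and the true mean of $e_t\cdot\Delta_{t+1}$ is at most $-2\gamma$. Lemma A.1 gives
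$$\mathbb E_0\Phi_t\le1,\qquad\mathbb E_0[\Phi_h\mathbf 1\{\text{not steered}\}]\le e^{-\gamma^2h/(32b^2)}.\tag{12}$$

When $k=0$, let $\Xi=\{0\}$ and $\gamma=1$, and let $\pi^0$ choose actions uniformly. We then regard every pair as near $0$ and every path as steered. Lemma A.2, (11), and (12) remain true.

### A.2. Spreading Across the Drift Directions

Let $m=n-k\ge1$, and identify $A^\perp$ with $\mathbb R^m$ through an orthonormal basis. Let $z_t$ be the projection of $x_t-x_0-t\bar d$ on $A^\perp$. Fix $\xi$ and use the policy $\pi^\xi$. We write $\mathsf P$ and $\mathsf E$ for probability and expectation over the coin flips and other auxiliary randomness, *with the scenario held fixed*.

**Lemma A.3.** *Suppose Assumption 3.1 holds, and let $\Lambda\ge1$. There are $\mathcal F_t$-measurable functions $f_t(x,u,\Delta)$, with $|f_t|\le2\sqrt m\,b$ and $\mathbb E_uf_t(x,u,\Delta)=0$, for which the following holds. Put*
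$$M_t=\sum_{i<t}f_i(x_i,u_i,\Delta_{i+1}),$$
$$\sigma=\min\big\{t:\ \Phi_t=0,\ \text{ or }\|z_t\|_\infty>\Lambda\sqrt h,\ \text{ or }M_t<-\Lambda\sqrt h\big\},$$
*and $\mu_t(x)=\mathsf P(x_t=x,\ t<\sigma)$. Then, in every scenario,*
$$\sum_{t<h}\sum_x\mu_t(x)^{1+1/m}\le C\Lambda\sqrt h.$$

*Proof.* We construct the $f_t$ recursively. Given $f_0,\dots,f_{t-1}$, the measure $\mu_t$ and the $\mathsf P$-law of $z_{t\wedge\sigma}$ are determined by $s_i$ and $\mathbf 1\{\varphi_i>0\}$, for $i<t$, at the finitely many states that can occur. These data take finitely many values. Each choice below is fixed once for each such value, so $f_t$ is $\mathcal F_t$-measurable.

*Step 1: the potential.* Let
$$\Gamma_t=\max\mathsf E[z_{t\wedge\sigma}\cdot Y],$$
where the maximum is over couplings of $z_{t\wedge\sigma}$ with a label $Y$ that is uniform on $[0,1]^m$. It is attained because the set of couplings is weakly compact. Fix an optimal coupling, and draw $Y$ from its conditional law given $z_{t\wedge\sigma}$, using fresh randomness.

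Fix $x$ with $\mu:=\mu_t(x)>0$. In Steps 2–4 we condition on $\{x_t=x,\ t<\sigma\}$. Then $Y$ has density at most $1/\mu$ and is independent of the action $u=u_t$. Let $(Y',u')$ be an independent copy of $(Y,u)$.

*Step 2: a direction in which the labels are spread out.* The density bound gives $\mathsf P(\|Y-Y'\|_\infty\le a)\le(2a)^m/\mu$. Integrating the complementary probability over $0\le a\le\mu^{1/m}/2$ yields
$$\mathsf E\|Y-Y'\|_\infty\ge\mu^{1/m}/4.$$
Choose a coordinate $i$ maximizing $\mathsf E|Y_i-Y_i'|$, and let
$$w=\mathsf E[(Y-Y')\operatorname{sign}(Y_i-Y_i')].$$
Then
$$\frac{\mu^{1/m}}{4m}\le|w|\le\sqrt m,\qquad|w\cdot y|\le\mathsf E|(Y-Y')\cdot y|\quad\text{for all }y\in\mathbb R^n.\tag{13}$$

*Step 3: the test.* By (9), there are actions $v\ne v'$ and a 1-Lipschitz function $\psi$ with $\psi(0)=0$ such that
$$\bar\psi_v-\bar\psi_{v'}\ge\kappa|w|,\qquad\text{where }\bar\psi_u:=\mathbb E_u\psi(w\cdot\Delta).$$
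Indeed, let $\psi'$ be the sign of the difference of the two tail functions in (9). Define
$$f_t(x,u,\Delta)=(\mathsf EY)\cdot\Delta+\frac{\beta^2}2\,\frac{\mathbf 1\{u=v\}-\mathbf 1\{u=v'\}}{\pi^\xi_t(u\mid x)}\big(\psi(w\cdot\Delta)-\bar\psi_u\big).$$
Each term is at most $\sqrt m\,b$ in absolute value. Each has $\mathbb E_u$-mean zero, the first because $\mathsf EY\in A^\perp$ and $d_u-\bar d\in A$. Set $f_t(x,\cdot,\cdot)=0$ when $\mu_t(x)=0$.

*Step 4: exchanging labels.* Let $\Delta^u=s_t(x,u)-x-\bar d$ be the step that the scenario assigns to action $u$. Put $Q=(Y'-Y)\cdot(\Delta^u-\Delta^{u'})$. Let $\tilde Y=Y'$ if $Q>0$, and $\tilde Y=Y$ otherwise.

Exchanging $(Y,u)$ with $(Y',u')$ leaves $Q$ unchanged. Hence $\tilde Y$ has the same law as $Y$, and
$$\mathsf E[(\tilde Y-Y)\cdot\Delta^u]=\tfrac12\mathsf EQ^+=\tfrac14\mathsf E|Q|\ge\frac{\beta^2}2\big|w\cdot(\Delta^v-\Delta^{v'})\big|.$$
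The second equality holds because exchanging only $Y$ and $Y'$ reverses the sign of $Q$. The inequality keeps the event $\{u,u'\}=\{v,v'\}$ and uses (13).

Since $\psi$ is 1-Lipschitz, we also have
$$\mathsf Ef_t(x,u,\Delta^u)\le\mathsf E[Y\cdot\Delta^u]+\frac{\beta^2}2\big|w\cdot(\Delta^v-\Delta^{v'})\big|-\frac{\beta^2\kappa}2|w|.$$
Combining the last two displays with (13) gives
$$\mathsf E[\tilde Y\cdot\Delta^u]\ge\mathsf Ef_t(x,u,\Delta^u)+\frac{\beta^2\kappa}{8m}\mu^{1/m}.\tag{14}$$

*Step 5: summation.* Remove the conditioning, and put $\tilde Y=Y$ on $\{t\ge\sigma\}$. The exchange preserves the law of the label on each event $\{x_t=x,\ t<\sigma\}$. Thus $\tilde Y$ is uniform on the cube and $\mathsf E[z_{t\wedge\sigma}\cdot\tilde Y]=\Gamma_t$. By (14),
$$\Gamma_{t+1}\ge\mathsf E[z_{(t+1)\wedge\sigma}\cdot\tilde Y]\ge\Gamma_t+\mathsf E[M_{(t+1)\wedge\sigma}-M_{t\wedge\sigma}]+\frac{\beta^2\kappa}{8m}\sum_x\mu_t(x)^{1+1/m}.$$
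Finally, $\Gamma_0=0$, and the definition of $\sigma$ gives
$$\Gamma_h\le m(\Lambda\sqrt h+b),\qquad M_{h\wedge\sigma}\ge-\Lambda\sqrt h-2\sqrt m\,b.$$
Summing over $t<h$ proves the lemma. ∎

### A.3. Selecting Paths of Small Weight

**Lemma A.4.** *Consider a reformulation of width at most $K$ in one of three cases:*

- *(a) $k\ge1$ and $D=k$;*
- *(b) Assumption 3.1 holds, the reformulation is strong, and $D=n$;*
- *(c) Assumption 3.1 holds and $D=(n+k)/2$.*

*There is a constant $C$ such that, for every integer $h\ge CK^{1/D}$, some $\mathcal F_h$-measurable distribution over action sequences satisfies*
$$\mathbb E_0\Phi_t\le2\quad(t\le h),\qquad\mathbb E_0\Phi_h\le\tfrac14.$$
*In case (a), the actions can be generated from the observed states, independent coin flips, and any sets $S_0',\dots,S_{h-1}'$ as in Proposition 3.3.*

*Proof.* (a) Call a target *sparse* if $n_\xi<\gamma h/(4b)$. By (11), at least half of the targets are sparse once $h^k\ge CK$. Choose a sparse target uniformly and follow $\pi^\xi$. Each target is chosen with probability at most $2/|\Xi|$.

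A path with $\Phi_h>0$ stays in the sets $S_t$. By Lemma A.2, it cannot be steered to a sparse target. Therefore (12) gives
$$\mathbb E_0\Phi_t\le2,\qquad\mathbb E_0\Phi_h\le2e^{-\gamma^2h/(32b^2)}\le\tfrac14$$
for $C$ large. The same argument works when $n_\xi$ is computed from the sets $S_t'$.

(b) Take $A'=\mathbb R^n$ and $\gamma=\kappa/(2|U|)$, and replace $\pi^\xi$ by the following rule. If some action has $\varphi_t(x_t,u)=0$, take it. Otherwise take an action minimizing $e_t\cdot s_t(x_t,u)$.

All nonzero weights in a period are equal. So, for every action $u$ and every $a$,
$$\Phi_{t+1}\mathbf 1\{e_t\cdot\Delta_{t+1}>a\}\le\Phi_t\,\varphi_t(x_t,u)\,\mathbf 1\{e_t\cdot(s_t(x_t,u)-x_t-\bar d)>a\}.$$
By (2), the hypothesis of Lemma A.1 holds with $F_t(a)=\min_u\mathbb P_u(e_t\cdot\Delta>a)$.

The average of these $|U|$ tail functions is the tail of a distribution with mean zero. It exceeds their minimum by at least $1/|U|$ times the absolute difference of any two of them. By (9), the distribution with tail $F_t$ therefore has mean at most $-\kappa/|U|=-2\gamma$. Thus (12) holds for this rule, and we conclude as in (a), now with $|\Xi|\ge h^n/C$.

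(c) If $k=n$, this is case (a). Otherwise apply Lemma A.3 to each policy $\pi^\xi$. Call a path *typical* if it is steered and $\sigma>h$.

On $\{\sigma\le h,\ \Phi_h>0\}$, one of the $2m+1$ stopped sums $\pm(z_{h\wedge\sigma})_i$ and $-M_{h\wedge\sigma}$ exceeds $\Lambda\sqrt h$. Their increments have true mean zero and are bounded by $2\sqrt m\,b$. By Lemma A.1 and (12), under each $\pi^\xi$,
$$\mathbb E_0[\Phi_h\mathbf 1\{\text{not typical}\}]\le(2m+1)e^{-\Lambda^2/(8mb^2)}+e^{-\gamma^2h/(32b^2)}\le\tfrac18,\tag{15}$$
once $\Lambda$ is fixed at a large constant and $h\ge C$.

Now fix a scenario, and let $q_\xi=\mathsf P(\text{typical})$ under $\pi^\xi$. The measure $\mu_t$ is supported on $S_t$. Lemma A.2, Hölder's inequality, and Lemma A.3 give
$$\frac{\gamma h}{4b}\,q_\xi\le\sum_{\substack{(t,x)\text{ near }\xi\\ t<h}}\mu_t(x)\le n_\xi^{1/(m+1)}\big(C\sqrt h\big)^{m/(m+1)}.$$
Hence $n_\xi\ge q_\xi^{m+1}h^{1+m/2}/C$. Let $\bar q$ be the average of the $q_\xi$. By (11) and Jensen's inequality,
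$$Kh\ge|\Xi|\,\bar q^{\,m+1}h^{1+m/2}/C\ge\bar q^{\,m+1}h^{1+k+m/2}/C.$$
Since $k+m/2=D$, it follows that $\bar q\le\frac12$ once $h\ge CK^{1/D}$.

Given the scenario, draw $\xi$ uniformly and draw actions from $\pi^\xi$, with the pair conditioned on the path not being typical. This conditional law is $\mathcal F_h$-measurable. Its density with respect to the unconditioned law is at most $2\cdot\mathbf 1\{\text{not typical}\}$. The claim follows from (12) and (15). ∎

### A.4. Proofs for Section 3

**Proof of Proposition 3.2.** If $t\ge T$ or $P_uJ_{t+1}(x)=0$, set $\varphi_t(x,u)=0$. Otherwise, independently of the past, draw $s_t(x,u)=y$ with probability
$$\frac{P_u(x,y)J_{t+1}(y)}{P_uJ_{t+1}(x)},$$
and set $\varphi_t(x,u)=P_uJ_{t+1}(x)/J_{t+1}(y)$. Then (2) holds, and positive weights lead only to $G_{t+1}$. For $t\le T$, every scenario satisfies
$$\varphi_t(x,u)J_{t+1}(s_t(x,u))=P_uJ_{t+1}(x).$$
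Backward induction shows that the inner value at $(t,x)$ equals $J_t(x)$ for all $x\in G_t$. ∎

**Proof of Proposition 3.1.** For (i), take $h=\lceil CL\rceil$ and apply Lemma A.4(b) or (c) on consecutive blocks, each time from the current state. The choices in earlier blocks depend only on the scenario up to the start of the current block and on independent randomization. If the current weight is positive, the current state lies in $S_t$, so the restarted reformulation has width at most $K$. The conditional estimates therefore multiply:
$$\mathbb E\Phi_t\le2\cdot4^{-\lfloor t/h\rfloor}.$$
Since $W\le\sum_t\alpha^t\Phi_tR_t$ along the selected sequence, (5) follows.

For (ii), let $T=\lfloor L/C\rfloor$. If $T=0$, absorb after period $0$. Suppose $T\ge1$. For strong formulations, use the true transitions with unit weights and absorb after period $T$. The width is $O(T^n)$ and $W\ge\sum_{t\le T}\alpha^t\epsilon_t$.

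For general reformulations, let $G_t$ consist of the states $x$ that can occur at time $t$ for which the projection of $x-x_0-t\bar d$ on $A^\perp$ has norm at most $2b\sqrt T$. The unit cubes centered at these states are disjoint. They lie in a translate of the product of a ball of radius $bT+\sqrt n$ in $A$ and a ball of radius $2b\sqrt T+\sqrt n$ in $A^\perp$. Hence $|G_t|=O(T^{(n+k)/2})$.

Under every nonanticipative policy, that projection is a martingale with increments bounded by $b$. By Doob's inequality, the path stays in $G_0,\dots,G_T$ with probability at least $\frac34$. Thus $J_0(x_0)\ge\frac34\sum_{t\le T}\alpha^t\epsilon_t$, and Proposition 3.2 applies.

In both classes the width is at most $K$ when $C$ is large. Finally, (7) follows from (5) and (6) with $r\equiv1$. ∎

**Proof of Corollary 3.1.** Multiply each $\varphi_t$ by $\mathbf 1\{|S_i|\le K\text{ for all }i\le t+1\}$. This gives a reformulation in the same class with width at most $K$. Its inner value $W'\ge0$ equals $W$ on $\{\sup_t|S_t|\le K\}$. By the Cauchy–Schwarz and Markov inequalities,
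$$\mathbb EW\le\mathbb EW'+\sqrt{\mathbb EW^2\cdot\bar K/K}\le\mathbb EW'+\tfrac12\mathbb EW.$$
Now apply (5) to $W'$. ∎

**Proof of Proposition 3.3.** Repeat the proof of Proposition 3.1(i) with Lemma A.4(a) and the sets $S_t'$. For each realization of the independent coin flips, the resulting policy is allowed by the relaxation. The infimum over allowed policies is at most the average over the flips. ∎

### A.5. Proofs for Section 4

**Proof of Proposition 4.1.** We begin with unlimited buffers. Under the true dynamics and any nonanticipative policy,
$$Z(x_t)=Z(x_0)+(\rho-1)t+\iota_t+\mathcal M_t,\tag{16}$$
where $\iota_t$ counts the periods before $t$ in which the system is empty, and $\mathcal M$ is a martingale with bounded increments and $\mathcal M_0=0$.

*Step 1: the walk in the interior.* From a state in which every queue has at least $h$ customers, the next $h$ transitions are those of a controlled random walk on $\mathbb Z^I$. Its means are $d_u=\lambda-\nu_u\mathbf e_u$, where $\mathbf e_u$ is a coordinate vector. Hence $A=\{x:Z(x)=0\}$ and $k=I-1$.

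For $e\in\mathbb R^I$, the law of $e\cdot(x_{t+1}-x_t)$ under action $u$ is a fixed measure plus $\nu_u(\delta_{-e_u}-\delta_0)$, where $\delta_a$ is a point mass. If $e\ne0$, these laws coincide only if all the coordinates of $e$ are equal and all the $\nu_u$ are equal. So Assumption 3.1 holds when the service rates are not all equal.

*Step 2: reaching the interior.* From any state, serve a longest queue for $2h_1$ periods. By Doob's and Chebyshev's inequalities, with probability at least $1-C/h_1$ both of the following hold:

- $|\mathcal M_t|\le(\rho-1)h_1/2$ for all $t\le2h_1$;
- each class $i$ has at least $\lambda_ih_1/2$ arrivals in the last $h_1$ periods.

On this event, (16) shows that the longest queue has at least $\eta h_1$ customers throughout the last $h_1$ periods, where $\eta=(\rho-1)/(2\sum_i\nu_i^{-1})$. A class with a departure in those periods was a longest queue just before its last departure, so it ends with at least $\eta h_1-1$ customers. Any other class $i$ ends with at least $\lambda_ih_1/2$. Taking $h_1=\lceil Ch\rceil$, every queue ends with at least $h$ customers with probability at least $\frac34$.

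*Step 3: the upper bounds.* Use blocks of length $h'=2h_1+h$, with $h=\lceil CL\rceil$. In each block, first serve a longest queue for $2h_1$ periods. If every queue then has at least $h$ customers, apply Lemma A.4. We use case (c) or (b) for part (i), and case (a) for parts (ii) and (iii). Otherwise, continue serving a longest queue.

By (10), the conditional expected weight of the second alternative is at most $\frac14$ of the weight at the start of the block. The expected weight therefore at most doubles within a block. By the end of the block it is multiplied by at most $\frac14+\frac14$. Thus $\mathbb E\Phi_t\le2\cdot2^{-\lfloor t/h'\rfloor}$, which gives (5).

*Step 4: the constructions.* Truncating a strong formulation after period $T$ gives width at most $(T+1)^I$ and $W\ge\sum_{t\le T}\alpha^t\epsilon_t$. If the service rates are equal, use one common service event for all actions. The total number of customers is then the same for all action sequences, so the width is at most $(T+1)^{I-1}$.

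For the exponent $I-\frac12$, start empty and let $s<t$ be the last empty period before $t$. By (16), $\iota_s\le|\mathcal M_s|$, and $\iota_t=\iota_s+1$. Therefore
$$|Z(x_t)-(\rho-1)t|\le1+2\max_{s\le t}|\mathcal M_s|.$$
For $T\ge1$ and $\Lambda\ge2$, let
$$G_t=\big\{x\in\mathbb Z_+^I:\ |x|_1\le t,\ \ |Z(x)-(\rho-1)t|\le\Lambda\sqrt T\big\}.$$
Fixing the first $I-1$ coordinates to count states, and using Doob's inequality, we get
$$|G_t|\le(T+1)^{I-1}(2\Lambda\sqrt T+1),\qquad\sup_\pi\mathbb P^\pi(x_t\notin G_t\text{ for some }t\le T)\le C/\Lambda^2.\tag{17}$$
Fix $\Lambda$ so that this probability is at most $\frac12$, and apply Proposition 3.2. Taking $T=\lfloor L/C\rfloor$ proves (6) in all cases, with $T=0$ handled as before.

*Step 5: finite buffers.* No arrival is blocked during the first $B$ transitions. The constructions are therefore valid for $T\le B$. For the upper bound, use the first $\lfloor B/h'\rfloor$ blocks and then any nonanticipative policy. This gives
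$$\mathbb E\Phi_t\le2\cdot2^{-\lfloor\min\{t,B\}/h'\rfloor}.$$
In particular, $H\le CL+Ce^{-B/(CL)}/(1-\alpha)$, which yields the last claim. ∎

**Proof of Corollary 4.1.** Write $T_\alpha=1/(1-\alpha)$. We have $c(x)\ge Z(x)^2/C$, and (16) gives $\mathbb EZ(x_t)\ge(\rho-1)t$. Since $\alpha\ge\frac12$,
$$V(0)\ge C^{-1}\sum_t\alpha^tt^2\ge T_\alpha^3/C.\tag{18}$$

Both kinds of approximation satisfy
$$0\le\bar V(x+\mathbf e_i)-\bar V(x)\le CT_\alpha(|x|_1+T_\alpha).$$
This is immediate for the myopic one. For a Lagrangian one, run the group containing class $i$ from the two initial states with the same actions, arrivals, and potential service completions. The difference between the states stays in $\{0,\mathbf e_i\}$, and the idling rewards agree. The cost difference in period $t$ thus lies between $0$ and $C(|x|_1+t+1)$. Summing, and taking infima over the common set of policies, proves the claim.

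Since $\bar V(0)\ge0$, it follows that $\bar V\ge0$. Writing
$$r=c+\alpha(P_u\bar V-\bar V)-(1-\alpha)\bar V$$
then gives $R_t\le C(t+T_\alpha)^2$.

Because $\alpha^t\le e^{-t/T_\alpha}$, we have $\alpha^tR_t\le CT_\alpha^2$. Proposition 4.1(i) now gives $\underline V-\bar V(0)\le CT_\alpha^2L$. Dividing by (18) proves part (i).

For part (ii), use the sets in (17) with $T=\lceil\Lambda T_\alpha\rceil$. Take a policy attaining $J_0(0)$, extend it arbitrarily, and insert it in (1). This gives
$$V(0)-\bar V(0)\le J_0(0)+\frac C{\Lambda^2}\sum_{t\le T}\alpha^tR_t+\sum_{t>T}\alpha^tR_t\le J_0(0)+C\big(\Lambda^{-2}+e^{-\Lambda/2}\big)T_\alpha^3.$$
By (18), the last term is at most $\varepsilon V(0)$ for a $\Lambda$ that does not depend on $\alpha$. Proposition 3.2 and (17) then give a reformulation with $\underline V\ge(1-\varepsilon)V(0)$ and width at most $C_\varepsilon T_\alpha^{I-1/2}$. ∎
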